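# On the Logistic Regression Models Contained in a Bayesian Network Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos et al. (2005) proved that a Bayesian network classifier is a logistic regression model with freely varying parameters, provided that its canonical graph is perfect. We extend this theorem to every network structure. For any graph and any cardinalities, we give explicit logistic models with freely varying parameters that the network represents to any accuracy. For two classes we give one that it represents exactly. No logistic model represented in either sense has more parameters, whatever its covariates, and for perfect graphs our models coincide with that of Roos et al. With three or more classes, our models are the only ones of maximal size. We also show that a logistic model with interaction terms can be represented to any accuracy if and only if each interaction, together with the class, is a clique of the canonical graph. Hence the number of parents needed for a pairwise model drops from the treewidth of its interaction graph to the degeneracy. Finally, we classify all logistic submodels once the number of classes reaches an explicit, sharp bound.

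**Keywords:** Bayesian network classifiers, discriminative learning, logistic regression, perfect graphs

## 1. Introduction

A Bayesian network that serves as a classifier is judged by its conditional distribution of the class given the features. Its parameters are therefore often chosen to maximize the conditional likelihood (Friedman et al., 1997; Greiner and Zhou, 2002). Roos et al. (2005) showed that this task is a logistic regression problem when a canonical form of the graph is perfect. For other graphs their logistic model is only an outer bound, and a fitted member of it need not correspond to any network parameters. To apply their theorem one must then add arcs, which can enlarge the tables exponentially, or delete arcs, which discards interactions. In this paper we determine the largest logistic models that lie *inside* an arbitrary Bayesian network classifier.

Section 2 fixes notation and recalls the conditional model $\mathcal M^{\mathcal B}$ of a structure $\mathcal B$. Section 3 recalls logistic regression and gives a membership criterion for $\mathcal M^{\mathcal B}$ and its closure.

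Section 4 contains the main result, Theorem 2. Take the indicator covariates of Roos et al. For each child of the class and each configuration of its other parents, omit the indicator of one value. The resulting logistic model lies in the closure of $\mathcal M^{\mathcal B}$ for every $\mathcal B$, and no logistic model in that closure has more parameters. With at least three classes, these finitely many models are the only ones of maximal size. A model of this size lies in $\mathcal M^{\mathcal B}$ itself exactly when there are two classes or the canonical form is perfect. Theorem 3 gives a necessary and sufficient graphical condition for logistic models specified by interaction terms. Theorem 4 completes both classifications when there are many classes.

Section 5 converts fitted logistic parameters into network tables in closed form. It also shows that the saving over perfect structures can be exponential.

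The outer bound goes back to Heckerman and Meek (1997). Equality under a structural condition is due to Wettig et al. (2003) and Roos et al. (2005), which is the work closest to ours. Guo et al. (2005) state, with an informal justification, that such a condition is also needed for renormalizing arbitrary tables. On other graphs they train subnormalized tables, which need not define a Bayesian network. Varando et al. (2015) describe two-class decision functions by polynomials and prove a converse when the features have no V-structures. In the presence of V-structures, Varando et al. (2018) obtain an outer bound from the moral graph. For two classes and binary features, Nakamura et al. (2005) bound the dimension of linear representations of a network's decisions, using essentially the parameter count that appears below. Their results concern sign patterns rather than probabilities. What we add is the inner bound for arbitrary graphs, its optimality, and the classification of the models that attain it.

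## 2. Bayesian Network Classifiers

### 2.1. Preliminaries and Notation

Let $\mathcal B$ be a directed acyclic graph on $X_0,\dots,X_M$, where $X_i$ takes values in $\{1,\dots,n_i\}$ and $n_i\ge2$. The class variable is $X_0$. We write $K=n_0$ for the number of classes and $\mathbf x=(x_1,\dots,x_M)$ for a feature vector. Nodes are identified with their indices.

The children of $X_0$ are $1,\dots,m$, numbered consistently with a topological order. Let $S_0$ be the parent set of $X_0$. For a child $i$, let $S_i$ be its set of parents other than $X_0$, and let $F_i=S_i\cup\{i\}$. Write $s_i$ for the configuration of $S_i$ in $\mathbf x$, and $q_i$ for the number of such configurations, with $q_i=1$ if $S_i$ is empty. Put

$$r=\sum_{i=1}^m(n_i-1)q_i,\qquad d=q_0+r. \tag{1}$$

The *level* of a child $i$ is $i$, and every other feature has level $0$. Thus the members of $S_0$ have level $0$, and for $i\geq1$ the members of $S_i$ have level below $i$.

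For a set $A$ of features, $U(A)$ is the space of real functions of $\mathbf x$ that depend only on the features in $A$. Similarly, $V_i$ is the space of functions that depend only on features of level at most $i$. In particular, $V_m$ contains all functions of $\mathbf x$.

### 2.2. Conditional Models and the Canonical Form

Only the tables of $X_0$ and its children affect the conditional distribution of the class:

$$P(c\mid\mathbf x,\theta)\ \propto\ \theta_{c\mid s_0}\prod_{i=1}^m\theta_{x_i\mid c,s_i}. \tag{2}$$

The *conditional model* $\mathcal M^{\mathcal B}$ consists of the distributions (2) with strictly positive tables. We identify a strictly positive conditional distribution with its tuple of log-odds

$$f_c(\mathbf x)=\ln\frac{P(c\mid\mathbf x)}{P(1\mid\mathbf x)},\qquad c=2,\dots,K.$$

We write $\overline{\mathcal M}{}^{\mathcal B}$ for the closure of $\mathcal M^{\mathcal B}$ in $V_m^{K-1}$. Its members are the positive conditional distributions that the network represents to any accuracy.

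The conditional log-likelihood of complete data $D=((c^j,\mathbf x^j))_j$ is $CLL(D;P)=\sum_j\ln P(c^j\mid\mathbf x^j)$. By continuity, it has the same supremum over $\mathcal M^{\mathcal B}$ and over $\overline{\mathcal M}{}^{\mathcal B}$.

Following Roos et al. (2005), the *canonical form* $\mathcal B^*$ is obtained by keeping $X_0$ and its Markov blanket and then joining all parents of $X_0$ acyclically. A directed acyclic graph is *perfect* if the parents of each node are pairwise adjacent.

**Definition 1.** A set $A$ of features is a *class clique* if the nodes of $A\cup\{0\}$ belong to $\mathcal B^*$ and are pairwise adjacent there.

**Lemma 1.**

(a) A set $A$ is a class clique if and only if its members of level $0$ lie in $S_0$ and, for each child $i\in A$, its members of level below $i$ lie in $S_i$.

(b) The graph $\mathcal B^*$ is perfect if and only if $S_1,\dots,S_m$ are class cliques, or equivalently $F_1,\dots,F_m$ are.

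*Proof.* A feature of level $0$ is adjacent to $X_0$ only if it lies in $S_0$, and the members of $S_0$ are pairwise adjacent in $\mathcal B^*$. By acyclicity, an arc between a member of $S_0$ and a child points to the child. An arc between two children points to the later one. This proves (a).

The condition in (b) says that the parents of each child are pairwise adjacent, so it is necessary. If it holds, the Markov blanket consists of the parents and children of $X_0$. In $\mathcal B^*$, the parents of any node of $S_0\cup\{0\}$ then lie in $S_0$, so they too are pairwise adjacent. □

## 3. Bayesian Network Classifiers and Logistic Regression

### 3.1. Logistic Regression Models

We allow any real functions $Y_1,\dots,Y_k$ of the features as covariates. The logistic regression model consists of the distributions

$$P(c\mid\mathbf x,\beta)\ \propto\ \exp\sum_{j=1}^k\beta_{c,j}Y_j(\mathbf x),$$

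where $\beta$ ranges over all of $\mathbb R^{K\times k}$. In log-odds coordinates this set is $W^{K-1}$, where $W$ is the span of the covariates. We denote it by $\mathcal L(W)$ and call $\dim W$ its *rank*. It has $(K-1)\dim W$ identifiable parameters, and its conditional log-likelihood is concave in $\beta$.

The logistic model that Roos et al. associate with $\mathcal B$ has the covariates

$$\mathbf I_{[S_0=s]}\qquad\text{and}\qquad\mathbf I_{[X_i=\xi,\ S_i=s]}\quad(1\le i\le m), \tag{3}$$

taken over all values $\xi$ and configurations $s$. In our notation it is

$$\mathcal M_L^{\mathcal B}=\mathcal L\big(U(S_0)+U(F_1)+\dots+U(F_m)\big).$$

**Theorem 1.** (Roos et al., 2005, Theorems 2 and 3) For every $\mathcal B$ we have $\mathcal M^{\mathcal B}\subseteq\mathcal M_L^{\mathcal B}$. Equality holds if $\mathcal B^*$ is perfect.

### 3.2. A Membership Criterion

A *kernel system* $\pi$ consists of a probability distribution $\pi_i(\cdot\mid s)$ on the values of $X_i$ for each child $i$ and each configuration $s$ of $S_i$. Zero entries are allowed. The kernel systems form a compact polytope $\Pi$ of dimension $r$. We consider decompositions

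$$f=u+h_1+\dots+h_m,\qquad u\in U(S_0),\quad h_i\in U(F_i). \tag{4}$$

**Definition 2.** A kernel system $\pi$ *fits* a function $f\in V_m$ if $f$ has a decomposition (4) with

$$\sum_\xi\pi_i(\xi\mid s)\,e^{h_i(\xi,s)}=1\qquad\text{for all }i\text{ and }s. \tag{5}$$

The set of functions fitted by some kernel system is denoted by $\mathcal N$.

For any $\pi$ and $f$, define $f^{[i]}\in V_i$ by the backward recursion

$$f^{[m]}=f,\qquad f^{[i-1]}=\ln\sum_{x_i}\pi_i(x_i\mid s_i)\,e^{f^{[i]}}. \tag{6}$$

These functions depend continuously on $(\pi,f)$. Each value of $f^{[i]}$ lies between the minimum and the maximum of $f$ over $x_{i+1},\dots,x_m$. In particular, $f^{[i]}=f$ whenever $f\in V_i$.

**Lemma 2.**

(a) The system $\pi$ fits $f$ if and only if $f^{[0]}\in U(S_0)$ and $f^{[i]}-f^{[i-1]}\in U(F_i)$ for $1\le i\le m$. In that case $f^{[i]}=u+h_1+\dots+h_i$, and $\pi$ also fits every $f^{[i]}$.

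(b) A tuple $(f_2,\dots,f_K)$ lies in $\mathcal M^{\mathcal B}$ if and only if a single strictly positive kernel system fits all its entries. It lies in $\overline{\mathcal M}{}^{\mathcal B}$ if and only if a single kernel system fits all its entries.

(c) The set $\mathcal N$ is closed, and $t\mathcal N\subseteq\mathcal N$ for every real $t$.

*Proof.* (a) Given (4) and (5), downward induction in (6) yields $f^{[i]}=u+h_1+\dots+h_i$. Conversely, take $u=f^{[0]}$ and $h_i=f^{[i]}-f^{[i-1]}$. Then (5) is a restatement of (6). To see that $\pi$ fits $f^{[i]}$, replace $h_{i+1},\dots,h_m$ by zero.

(b) Given positive tables, put $\pi_i(x_i\mid s_i)=\theta_{x_i\mid1,s_i}$. By (2), each $f_c$ satisfies (4) and (5) with

$$u_c=\ln\frac{\theta_{c\mid s_0}}{\theta_{1\mid s_0}},\qquad h_{i,c}=\ln\frac{\theta_{x_i\mid c,s_i}}{\theta_{x_i\mid1,s_i}}.$$

Conversely, suppose a positive $\pi$ fits every $f_c$, and put $u_1=h_{i,1}=0$. The tables $\theta_{c\mid s_0}\propto e^{u_c}$ and $\theta_{x_i\mid c,s_i}=\pi_i(x_i\mid s_i)e^{h_{i,c}}$ are valid by (5) and have the given log-odds.

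The set of tuples fitted by a single kernel system is closed, because $\Pi$ is compact and the condition in (a) is closed in $(\pi,f)$. It remains to approximate any such tuple from $\mathcal M^{\mathcal B}$. Choose positive systems $\pi^\varepsilon\to\pi$ and replace each $h_{i,c}$ by

$$h_{i,c}-\ln\sum_\xi\pi_i^\varepsilon(\xi\mid s_i)e^{h_{i,c}(\xi,s_i)}.$$

The new tuple is fitted by $\pi^\varepsilon$, and the subtracted terms tend to zero by (5).

(c) Closedness is the two-class case of (b). A distribution $\pi_i(\cdot\mid s)$ satisfying (5) exists exactly when $\min_\xi h_i(\xi,s)\le0\le\max_\xi h_i(\xi,s)$. This condition is preserved when $h_i$ is multiplied by a real number. □

We record one consequence. Suppose that $\pi$ fits $f$, that $i$ is a child, and that $j\notin S_i$ is a feature of level below $i$. Then $f^{[i]}=h_i+f^{[i-1]}$, where the first term does not depend on $x_j$ and the second does not depend on $x_i$. Let $\mathbf x^{ab}$, for $a,b\in\{1,2\}$, be feature vectors that have $x_j=a$ and $x_i=b$ and agree elsewhere. Then

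$$f^{[i]}(\mathbf x^{11})+f^{[i]}(\mathbf x^{22})=f^{[i]}(\mathbf x^{12})+f^{[i]}(\mathbf x^{21}). \tag{7}$$

## 4. Theoretical Results

### 4.1. Reference Models

For a kernel system $\rho$, let $T(\rho)$ be the linear space of functions (4) with

$$\sum_\xi\rho_i(\xi\mid s)\,h_i(\xi,s)=0\qquad\text{for all }i\text{ and }s. \tag{8}$$

The functions $h_i$ satisfying (8) form a space of dimension $(n_i-1)q_i$. This space meets $V_{i-1}$ only in zero, so the decomposition is unique and $\dim T(\rho)=d$.

**Definition 3.** A *reference assignment* $a$ selects a value $a_i(s)$ of $X_i$ for each child $i$ and each configuration $s$ of $S_i$. Let $R_a=T(\rho)$, where $\rho_i(\cdot\mid s)$ is the point mass at $a_i(s)$. We call $\mathcal L(R_a)$ a *reference model*. The *centered model* is $\mathcal L(T(\rho))$ with all $\rho_i(\cdot\mid s)$ uniform.

Thus $R_a$ is spanned by the covariates (3), with those having $\xi=a_i(s)$ omitted. Since (3) lists at most $2d$ covariates, a reference model always has at least half the rank of $\mathcal M_L^{\mathcal B}$.

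**Example 1.** Let three binary features be children of the class, with the further arcs $X_1\to X_3\leftarrow X_2$. This graph is not perfect. The model $\mathcal M_L^{\mathcal B}$ has rank $8$, and $d=7$. Deleting one of the two further arcs and applying Theorem 1 gives a logistic submodel of rank $5$. With $y_i=x_i-1$, the reference model for $a\equiv1$ has the covariates

$$1,\quad y_1,\quad y_2,\quad y_3,\quad y_1y_3,\quad y_2y_3,\quad y_1y_2y_3.$$

In general, $R_a$ consists of the functions $f$ for which $f(x_1,x_2,a_3(x_1,x_2))$ is additive in $x_1$ and $x_2$. There are sixteen such spaces. ◇

### 4.2. Main Result

**Theorem 2.** For every structure $\mathcal B$ and all cardinalities $n_0,\dots,n_M\ge2$, the following hold.

(i) Every reference model is contained in $\overline{\mathcal M}{}^{\mathcal B}$. Its rank $d$ is the largest rank of any logistic regression model contained in $\overline{\mathcal M}{}^{\mathcal B}$.

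(ii) If $K\ge3$, the reference models are the only logistic regression models of rank $d$ contained in $\overline{\mathcal M}{}^{\mathcal B}$.

(iii) The model $\mathcal M^{\mathcal B}$ itself contains a logistic regression model of rank $d$ if and only if $K=2$ or $\mathcal B^*$ is perfect. For $K=2$, the centered model is one.

If $\mathcal B^*$ is perfect, the reference models and the centered model all equal $\mathcal M_L^{\mathcal B}$.

The proof uses a bound on the linear spaces inside $\mathcal N$. Put $d_i=q_0+\sum_{1\le j\le i}(n_j-1)q_j$, so that $d_m=d$.

**Proposition 1.** Let $W\subseteq\mathcal N$ be a linear space, and let $W_i=W\cap V_i$. Then $\dim W_i\le d_i$ for all $i$. If $\dim W=d$, then $W_0=U(S_0)$, and for each child $i$:

(a) for every $h\in U(F_i)$ there is a $g\in V_{i-1}$ with $h-g\in W_i$;

(b) for every $g\in V_{i-1}\setminus W$ there is a $w\in W_{i-1}$ with $w+g\notin\mathcal N$.

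*Proof.* If $f\in W_i$, then $f=f^{[i]}$ for a system that fits $f$. Lemma 2(a) therefore gives $W_0\subseteq U(S_0)$ and $W_i\subseteq U(F_i)+V_{i-1}$. Hence $W_i/W_{i-1}$ embeds in

$$\big(U(F_i)+V_{i-1}\big)/V_{i-1}\ \cong\ U(F_i)/U(S_i),$$

which has dimension $(n_i-1)q_i$. Summing these dimensions proves the bound.

If $\dim W=d$, all the inclusions into $U(S_0)$ and the quotient spaces are onto. This gives $W_0=U(S_0)$, statement (a), and $\dim W_i=d_i$ for all $i$.

Suppose (b) fails for some $g$. By Lemma 2(c), the space $W_{i-1}+\mathbb Rg$ then lies in $\mathcal N\cap V_{i-1}$. Its dimension is $d_{i-1}+1$, which contradicts the bound. □

*Proof.* (of Theorem 2)

*Part (i).* The system of point masses at the values $a_i(s)$ fits every $f\in R_a$, because $h_i(a_i(s),s)=0$. By Lemma 2(b), $\mathcal L(R_a)\subseteq\overline{\mathcal M}{}^{\mathcal B}$. Conversely, $\mathcal L(W)\subseteq\overline{\mathcal M}{}^{\mathcal B}$ implies $W\subseteq\mathcal N$, so $\dim W\le d$ by Proposition 1.

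*Part (ii).* Let $\mathcal L(W)\subseteq\overline{\mathcal M}{}^{\mathcal B}$ with $\dim W=d$. Since $K\ge3$, any two members of $W$ are fitted by a single kernel system. Fix a child $i$ and a configuration $s$, and put

$$\chi=\mathbf I_{[S_i=s]},\qquad \chi_\xi=\mathbf I_{[X_i=\xi,\ S_i=s]}.$$

We claim that for every value $\xi$,

$$\chi_\xi\in W\qquad\text{or}\qquad\chi_\xi-\chi\in W. \tag{9}$$

By Proposition 1(a), there is a $g\in V_{i-1}$ with $\chi_\xi-g\in W_i$. If (9) fails, then neither $g$ nor $\chi-g$ lies in $W$. Proposition 1(b) gives $w,w'\in W_{i-1}$ with

$$w+g\notin\mathcal N,\qquad w'+\chi-g\notin\mathcal N. \tag{10}$$

For $t>0$, consider the two members

$$f_2=t(w-\chi_\xi+g),\qquad f_3=t(w'+\chi_\xi-g)$$

of $W_i$. Choose a system $\pi$ that fits both, and let $\tau=\pi_i(\xi\mid s)$. By (6),

$$\begin{aligned}
f_2^{[i-1]}&=t(w+g)+\chi\ln\big(1-\tau+\tau e^{-t}\big),\\
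f_3^{[i-1]}&=t(w'+\chi-g)+\chi\ln\big(\tau+(1-\tau)e^{-t}\big).
\end{aligned}$$

By Lemma 2, both functions lie in $\mathcal N$, and they remain there after division by $t$. The first logarithm lies in $[-\ln2,0]$ if $\tau\le\frac12$, and the second does if $\tau\ge\frac12$. So for every $t>0$, one of the two functions in (10) is within $(\ln2)/t$ of $\mathcal N$ in the maximum norm. But $\mathcal N$ is closed, so both have positive distance from it. This contradiction proves (9).

If $\chi\in W$, then (9) puts every $\chi_\xi$ in $W$, and we choose $a_i(s)$ arbitrarily. Suppose $\chi\notin W$. Modulo $W$, each $\chi_\xi$ equals $0$ or $\chi$, and their sum is $\chi$. Hence exactly one $\chi_\xi$ lies outside $W$, and we let $a_i(s)$ be that value of $\xi$.

In both cases $\chi_\xi\in W$ for all $\xi\ne a_i(s)$. Together with $U(S_0)\subseteq W$, this shows $R_a\subseteq W$. The dimensions agree, so $W=R_a$.

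*Part (iii), sufficiency.* Let $K=2$, and let $f$ satisfy (4) with $\sum_\xi h_i(\xi,s)=0$ for all $i$ and $s$. The function $\psi(z)=z/(e^z-1)$, with $\psi(0)=1$, is strictly positive. Define

$$\pi_i(\xi\mid s)\ \propto\ \psi\big(h_i(\xi,s)\big). \tag{11}$$

Then $\sum_\xi\pi_i(\xi\mid s)\big(e^{h_i(\xi,s)}-1\big)$ is a multiple of $\sum_\xi h_i(\xi,s)=0$. Thus (5) holds for a positive system, and $f\in\mathcal M^{\mathcal B}$.

If $\mathcal B^*$ is perfect, then $\mathcal M^{\mathcal B}=\mathcal M_L^{\mathcal B}$ by Theorem 1. This logistic model contains the reference models and the centered model, and by (i) its rank is at most $d$. It therefore equals each of them, which also proves the last sentence of the theorem.

*Part (iii), necessity.* By (ii), it suffices to show that $\mathcal L(R_a)\subseteq\mathcal M^{\mathcal B}$ forces $\mathcal B^*$ to be perfect. We show this for every $K\ge2$.

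Suppose $\mathcal B^*$ is not perfect, and let $i$ be the first child for which $S_i$ is not a class clique. Fix a configuration $s$ and let $f=\mathbf I_{[X_i\ne a_i(s),\,S_i=s]}\in R_a$. A positive system that fits $f$ gives $f^{[i-1]}=\gamma\,\mathbf I_{[S_i=s]}$ with $\gamma>0$. By Lemma 2(a),

$$\mathbf I_{[S_i=s]}\in U(S_0)+U(F_1)+\dots+U(F_{i-1}). \tag{12}$$

The sets $S_0,F_1,\dots,F_{i-1}$ are class cliques, so none of them contains $S_i$. For each variable in $S_i$, consider the difference operator between its value in $s$ and one other value. The product of these operators annihilates every space on the right of (12), but maps $\mathbf I_{[S_i=s]}$ to $1$. This is a contradiction. □

The assumption $K\ge3$ in (ii) is needed for every imperfect $\mathcal B^*$. Indeed, for $K=2$ the centered model lies in $\mathcal M^{\mathcal B}$, while the last argument shows that no reference model does.

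### 4.3. A Condition on the Interactions

Logistic models for discrete features are usually specified by interaction terms. For a collection $\Delta$ of feature sets, the *hierarchical model* is

$$\mathcal L_\Delta=\mathcal L\Big(\sum_{A\in\Delta}U(A)\Big).$$

A conditional distribution *realizes* a classification rule if, at every $\mathbf x$, the class chosen by the rule is strictly more probable than every other class.

**Theorem 3.** For every $\mathcal B$, every $\Delta$ and all cardinalities, the following are equivalent.

(a) Every member of $\Delta$ is a class clique.

(b) $\mathcal L_\Delta\subseteq\overline{\mathcal M}{}^{\mathcal B}$.

(c) For every data set $D$, $\ \sup_{P\in\mathcal M^{\mathcal B}}CLL(D;P)\ge\sup_{P\in\mathcal L_\Delta}CLL(D;P)$.

(d) Every rule realized in $\mathcal L_\Delta$ is realized in $\mathcal M^{\mathcal B}$.

If $K=2$, these are also equivalent to $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$.

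*Proof.* *(a) implies (b).* Let $\rho$ be a kernel system whose distributions $\rho_i$ do not depend on $s$. We show that $U(A)\subseteq T(\rho)$ for every class clique $A$.

For $g\in U(A)$, let $g_i$ be the average of $g$ over $x_{i+1},\dots,x_m$ under $\rho_{i+1}\times\dots\times\rho_m$. It depends only on the members of $A$ of level at most $i$. By Lemma 1(a), $g_0\in U(S_0)$. The difference $h_i=g_i-g_{i-1}$ vanishes if $i\notin A$ and lies in $U(F_i)$ if $i\in A$. It satisfies (8), and $g=g_0+\sum_ih_i$. So $g\in T(\rho)$.

Taking point masses at the value $1$, we get (b) from Theorem 2(i). Taking uniform distributions, we get $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$ for $K=2$ from Theorem 2(iii). That inclusion in turn implies (b).

*(b) implies (c).* This follows from continuity.

*(c) implies (d).* Given a rule realized in $\mathcal L_\Delta$, let $D$ list each feature vector once, labelled by the rule. Scaling up the realizing log-odds shows that the supremum over $\mathcal L_\Delta$ is $0$. By (c), some $P\in\mathcal M^{\mathcal B}$ has $CLL(D;P)>-\ln2$. It gives every label a probability above $\frac12$, so it realizes the rule.

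*(d) implies (a).* Suppose $A\in\Delta$ is not a class clique. For any $\sigma\in U(A)$ with values $\pm1$, the log-odds $(\sigma,-2,\dots,-2)$ realize the rule that chooses class $2$ where $\sigma=1$ and class $1$ elsewhere. By (d), there is an $f\in\mathcal N$ with $\sigma f>0$ everywhere. Fix a system that fits $f$. If $\sigma\in V_i$, then also $\sigma f^{[i]}>0$ everywhere, by the remark after (6). Lemma 1(a) leaves two cases.

In the first case, $A$ contains a feature $j\notin S_0$ of level $0$. Let $\sigma=1$ exactly when $x_j=1$. Then the sign of $f^{[0]}$ depends on $x_j$, contrary to $f^{[0]}\in U(S_0)$.

In the second case, $A$ contains a child $i$ and a feature $j\notin S_i$ of lower level. Let $\sigma=1$ when exactly one of $x_i,x_j$ equals $1$, and $\sigma=-1$ otherwise. Then the left side of (7) is negative and the right side is positive, a contradiction. □

The use of exclusive-or as an obstruction for Bayesian network classifiers goes back at least to Ling and Zhang (2002).

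As a by-product, $\overline{\mathcal M}{}^{\mathcal B}$ can equal a logistic model only if $\mathcal B^*$ is perfect, which is the necessity that Roos et al. (2005) ask about. Such a model contains every reference model, so its covariate space contains all of (3). By Theorem 3, every $F_i$ is then a class clique.

### 4.4. Many Classes

Theorem 2(ii) classifies only the logistic submodels of maximal rank, and Theorem 3 decides exact containment only for two classes. Both restrictions disappear when there are enough classes. The proof is in the Appendix.

**Theorem 4.**

(i) Let $K\ge r+2$. A logistic regression model is contained in $\overline{\mathcal M}{}^{\mathcal B}$ if and only if it is contained in a reference model.

(ii) Let $K\ge M$. Then $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$ if and only if arcs can be deleted from $\mathcal B$ to give a structure $\mathcal B'$ whose canonical form is perfect and for which $\mathcal L_\Delta\subseteq\mathcal M_L^{\mathcal B'}$.

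In general, neither bound on $K$ can be lowered by one.

By (i), a set of covariates gives a submodel of $\overline{\mathcal M}{}^{\mathcal B}$ for every number of classes exactly when it lies in some $R_a$. By (ii), the closure in Theorem 3 cannot be omitted for general $K$.

## 5. Technical Issues

### 5.1. From Logistic Parameters to Network Tables

Theorems 1 and 2 bracket discriminative learning of any network between two concave problems.

**Corollary 1.** For every structure $\mathcal B$, reference assignment $a$ and data set $D$,

$$\sup_{P\in\mathcal L(R_a)}CLL(D;P)\ \le\ \sup_{P\in\mathcal M^{\mathcal B}}CLL(D;P)\ \le\ \sup_{P\in\mathcal M_L^{\mathcal B}}CLL(D;P).$$

The lower bound is constructive. Let $f_c=u_c+\sum_ih_{i,c}$ be fitted log-odds with $h_{i,c}(a_i(s),s)=0$. Put $u_1=h_{i,1}=0$, and let $b$ be an upper bound on all values of the $h_{i,c}$. For $\varepsilon>0$, set $\theta_{c\mid s_0}\propto e^{u_c}$ and

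$$\theta_{x_i\mid c,s_i}=\frac{\varepsilon^{\mathbf I_{[x_i\ne a_i(s_i)]}}\,e^{h_{i,c}(x_i,s_i)}}{Z_{i,c}(s_i)},$$

where the normalizing constant satisfies $1\le Z_{i,c}\le1+\varepsilon(n_i-1)e^b$.

The powers of $\varepsilon$ do not depend on the class, so they cancel in (2). This leaves $P(c\mid\mathbf x,\theta)\propto P(c\mid\mathbf x,\beta)/\prod_iZ_{i,c}(s_i)$, and hence

$$\big|\ln P(c\mid\mathbf x,\theta)-\ln P(c\mid\mathbf x,\beta)\big|\ \le\ \varepsilon\,e^b\sum_{i=1}^m(n_i-1)$$

for all $c$ and $\mathbf x$. The mechanism is the rare-event approximation of relative risks by odds ratios (Cornfield, 1951). These tables concentrate on the reference values, so they should not be used as a model of the features.

For two classes one can instead fit the centered model. With $\pi$ from (11), the tables $\theta_{x_i\mid1,s_i}=\pi_i(x_i\mid s_i)$ and $\theta_{x_i\mid2,s_i}=\pi_i(x_i\mid s_i)e^{h_i}$ reproduce the fit with no error.

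### 5.2. Choosing the Structure

Let $G$ be an undirected graph on the features. Let $\mathcal L_G$ be the hierarchical model with all main effects and one pairwise interaction for each edge. The *degeneracy* of $G$ is the least possible maximum in-degree of an acyclic orientation of $G$. Its *treewidth* is the least clique number of a chordal supergraph, minus one.

**Corollary 2.** Consider structures in which every feature is a child of the class and has at most $k$ other parents. The least $k$ for which one of them satisfies $\mathcal L_G\subseteq\overline{\mathcal M}{}^{\mathcal B}$ is the degeneracy of $G$. Among perfect structures, the least such $k$ is the treewidth of $G$. For $K=2$, both statements also hold without the closure.

*Proof.* By Theorem 3, containment holds exactly when the ends of every edge of $G$ are adjacent in $\mathcal B$. This gives the first claim. The skeletons of perfect graphs are exactly the chordal graphs (Lauritzen, 1996), and the maximum in-degree of a perfect graph is its clique number minus one. This gives the second. □

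**Example 2.** Let the features be the binary pixels of an $\ell\times\ell$ image, $\ell\ge2$, with interactions between horizontal and vertical neighbours. The grid has treewidth $\ell$ (Bodlaender, 1998). A perfect structure as in Corollary 2 therefore needs a table with at least $2^\ell$ rows per class. By Theorem 3, it is enough to give each pixel its left and upper neighbours as feature parents. No table then has more than four rows per class. ◇

## 6. Conclusions

We extended the equivalence between perfect Bayesian network classifiers and logistic regression to an optimal inner bound for every structure. Up to closure, each network contains logistic models of rank $d$ and none of larger rank. With three or more classes, those of rank $d$ are exactly the reference models. With two classes, rank $d$ is attained without taking the closure. For hierarchical models, containment in the closure depends only on the adjacencies of the canonical graph.

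Two cases remain open. One is the classification of all models of rank $d$ for two classes. The other is exact containment of hierarchical models when $3\le K<M$, for which Lemma 3 below gives a necessary condition.

## Appendix: Proofs

*Proof of Theorem 4(i).* One direction is Theorem 2(i). For the other, let $\mathcal L(W)\subseteq\overline{\mathcal M}{}^{\mathcal B}$. There are finitely many spaces $R_a$, and a real vector space is not a finite union of proper subspaces. So it suffices to show that each $f\in W$ lies in some $R_a$.

*Step 1: a single kernel system fits $tf$ for all real $t$.* The argument is a dimension count of the kind used by Sontag (2002). Put

$$Z_i(\mathbf x)=\exp\,(tf)^{[i]}(\mathbf x)=\sum_{x_{i+1},\dots,x_m}e^{tf(\mathbf x)}\prod_{j=i+1}^m\pi_j(x_j\mid s_j).$$

By Lemma 2(a), $\pi$ fits $tf$ exactly when the following expressions all vanish:

- $Z_0(\mathbf x)-Z_0(\mathbf x')$, for $\mathbf x,\mathbf x'$ that agree on $S_0$;
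- $Z_i(\mathbf x)Z_{i-1}(\mathbf x')-Z_i(\mathbf x')Z_{i-1}(\mathbf x)$, for $1\le i\le m$ and $\mathbf x,\mathbf x'$ that agree on $F_i$.

Let $E(\pi,t)$ be the sum of their squares. It is a polynomial in $\pi$ and real analytic in $t$. Suppose that $E(\pi,\cdot)$ is not identically zero for any $\pi\in\Pi$. Then each $E(\pi,\cdot)$ has at most countably many zeros.

By the dimension of a nonempty set $Q\subseteq\Pi$ we mean that of its Zariski closure. This closure has finitely many irreducible components, and each of them contains a point of $Q$. Choose one such point in each component, and choose $t$ so that $E(\cdot,t)$ is nonzero at all chosen points. A proper Zariski closed subset of an irreducible set has smaller dimension. Hence $\{\pi\in Q:E(\pi,t)=0\}$ is empty or has smaller dimension than $Q$.

Starting from $\Pi$, which has dimension $r$, we reach the empty set in at most $r+1$ steps. So there are $t_1,\dots,t_{r+1}$ such that no system fits all of $t_1f,\dots,t_{r+1}f$. These functions lie in $W$ and $K-1\ge r+1$, which contradicts Lemma 2(b).

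*Step 2: passing to the limit.* Fix the system $\pi$ from Step 1 and let $t\to\infty$. By downward induction in (6), $t^{-1}(tf)^{[i]}$ converges to $g_i$, where

$$g_m=f,\qquad g_{i-1}=\max_{x_i:\ \pi_i(x_i\mid s_i)>0}g_i.$$

The spaces in Lemma 2(a) are closed, so $g_0\in U(S_0)$ and $h_i=g_i-g_{i-1}\in U(F_i)$. For each $s$, the maximum of $h_i(\cdot,s)$ over the support of $\pi_i(\cdot\mid s)$ is zero. Let $a_i(s)$ attain it. Then $f=g_0+\sum_ih_i\in R_a$. □

For part (ii), let $G_\Delta$ be the graph that joins two features when they lie in a common member of $\Delta$. A *fill path* is a path in $G_\Delta$ with at least two nodes, each of whose interior nodes has a higher level than both ends. This notion comes from the theory of vertex elimination (Rose et al., 1976).

**Lemma 3.** If $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$, then the ends of every fill path with at most $K$ nodes are adjacent in $\mathcal B^*$.

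*Proof.* By Theorem 3, every node on a fill path is a parent or a child of $X_0$. Suppose that a fill path with $k\le K$ nodes has nonadjacent ends. Then one end is a child $i$, and the other is a feature $j\notin S_i$ of lower level.

Let $\varphi(\mathbf x)$ count the edges $\{v,w\}$ of the path for which exactly one of $x_v,x_w$ equals $1$. The log-odds $f_c=\varphi\ln c$, for $c=2,\dots,K$, belong to $\mathcal L_\Delta$. Hence a positive system $\pi$ fits all of them. With $\mathbf x^{ab}$ as in (7), define

$$p_{ab}(z)=\sum_{x_{i+1},\dots,x_m}z^{\varphi(\mathbf x)}\prod_{l=i+1}^m\pi_l(x_l\mid s_l),$$

where the features of level at most $i$ are fixed as in $\mathbf x^{ab}$. Then $p_{ab}(c)=\exp f_c^{[i]}(\mathbf x^{ab})$ and $p_{ab}(1)=1$. By (7), the polynomial

$$p=p_{11}p_{22}-p_{12}p_{21}$$

vanishes at $z=1,\dots,K$.

Each $p_{ab}$ has degree at most $k-1$. The count $\varphi$ is even when $a=b$ and odd when $a\ne b$. Thus $p_{11}$ and $p_{22}$ are even polynomials, while $p_{12}$ and $p_{21}$ are odd. The interior nodes of the path are among the summation variables, and setting them all to $a$ gives $\varphi=0$ when $a=b$. Since $\pi$ is positive, $p(0)=p_{11}(0)p_{22}(0)>0$.

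So $p$ is a nonzero polynomial in $z^2$ of degree at most $k-1$. It cannot have $K\ge k$ distinct positive roots. □

*Proof of Theorem 4(ii).* If $\mathcal B'$ exists, Theorem 1 gives $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B'}\subseteq\mathcal M^{\mathcal B}$.

Conversely, let $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$. Since $K\ge M$, Lemma 3 applies to every fill path. Form $\mathcal B'$ by deleting each arc from a feature to a child of $X_0$ unless its ends are joined by a fill path. The parents and children of $X_0$ are unchanged, and the ends of every fill path remain adjacent in the canonical form of $\mathcal B'$.

Every remaining feature parent of a child $i$ lies on a fill path, so it is a parent or a child of $X_0$. Let $j$ and $j'$ be two such feature parents. Their fill paths to $i$ combine into a walk from $j$ to $j'$ whose interior nodes have level at least $i$. This walk contains a fill path from $j$ to $j'$, so $j$ and $j'$ are adjacent in the canonical form of $\mathcal B'$. By Lemma 1(b), that canonical form is perfect.

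Edges of $G_\Delta$ are fill paths, so the members of $\Delta$ remain class cliques in $\mathcal B'$. By Lemma 1(a), each of them lies in $S_0$ or in one of the sets $F_i$ of $\mathcal B'$. Hence $\mathcal L_\Delta\subseteq\mathcal M_L^{\mathcal B'}$. □

The next two examples prove that the bounds in Theorem 4 are sharp.

**Example 3.** Take $X_0\to X_1\leftarrow X_2$ with $n_1=n$ and $n_2=2$. Then $r=2n-2$. Let $K=r+1$, and use the single covariate $f=2x_1+x_2$. Membership of $f$ in $R_a$ would require $f(a_1(1),1)=f(a_1(2),2)$, which is impossible by parity.

Nevertheless, $\mathcal L(\mathbb Rf)\subseteq\mathcal M^{\mathcal B}$. Given real $t_2,\dots,t_K$, put $t_1=0$. The polynomial $z^3\prod_{c=1}^K(z-e^{t_c})$ has nonzero coefficients of alternating sign in the degrees $3,\dots,2n+2$. Separating odd and even degrees gives positive numbers $\alpha_\xi,\alpha'_\xi$ with

$$\sum_{\xi=1}^n\alpha_\xi\,e^{t_c(2\xi+1)}=\sum_{\xi=1}^n\alpha'_\xi\,e^{t_c(2\xi+2)},\qquad c=1,\dots,K.$$

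The case $c=1$ shows that $\alpha$ and $\alpha'$ have the same sum. Normalize them to obtain $\pi_1(\cdot\mid1)$ and $\pi_1(\cdot\mid2)$. Then every $(t_cf)^{[0]}$ is constant. Since $F_1$ contains both features, Lemma 2(a) shows that this positive system fits every $t_cf$. ◇

**Example 4.** Let $M\ge3$ and $K=M-1$. Let $\mathcal B$ have all arcs $i\to j$ with $0\le i<j\le M$, except $1\to2$. A positive joint distribution factorizes according to $\mathcal B$ exactly when $X_1$ and $X_2$ are independent given $X_0$. Let $\Delta$ consist of the $K$ edges $A_1,\dots,A_K$ of the path $1,3,4,\dots,M,2$.

A member of $\mathcal L_\Delta$ has the form $P(c\mid\mathbf x)\propto\exp\sum_lg_{c,l}(\mathbf x)$ with $g_{c,l}\in U(A_l)$. It is the conditional distribution of the joint distribution

$$P(c,\mathbf x)\ \propto\ \exp\sum_{l=1}^K\big(g_{c,l}(\mathbf x)-g_{l,l}(\mathbf x)\big).$$

Given $X_0=c$, the term of the edge $A_c$ vanishes. This cuts the path, so $X_1$ and $X_2$ are conditionally independent. Hence $\mathcal L_\Delta\subseteq\mathcal M^{\mathcal B}$.

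A structure $\mathcal B'$ as in Theorem 4(ii) would give this inclusion for every number of classes. For $M$ classes that contradicts Lemma 3, because the whole path is a fill path with nonadjacent ends. So no such $\mathcal B'$ exists. ◇
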